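\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{A Short Proof of Exponential Consistency for K-medoids Clustering of Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence and error bounds of Wang, Li, Bucci, Liang, Chen and Varshney for k-medoids clustering of sequences drawn from composite distribution clusters. The proof covers their algorithm for a known number of clusters and both of their algorithms for an unknown number. It uses one event and one union bound over pairs of sequences. On that event the initialization is correct and the k-medoids loop moves nothing. The split-based algorithm turns out to be a run of the initialization itself. The resulting bound does not depend on the number of iterations, and one of the three concentration hypotheses in the original theorems is not needed. Explicit bounds follow for the Kolmogorov-Smirnov distance and the maximum mean discrepancy.
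\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper considers $M$ sequences, each made of $n$ samples from an unknown distribution. The distributions fall into $K$ clusters whose diameters are smaller than the distances between them, and the task is to recover the corresponding partition of the sequences. Wang \emph{et al.} \cite{Wang} proved that k-medoids clustering with farthest-point initialization converges, and that for known $K$ its error probability after $T$ iterations is at most
\begin{equation}\label{eq:old}
M^{2}\big(a_{1}+a_{2}+(T+1)a_{3}\big)e^{-bn}.
\end{equation}
The constants come from three concentration hypotheses, two on pairs of sequences and one on triples. They obtained similar bounds for a merge-based and a split-based algorithm when $K$ is unknown. For each algorithm, their proof divides the error event according to the iteration and the step at which the first mistake occurs. An iteration-by-iteration analysis is also used in recent work on outlier testing \cite{Zhu}.

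Farthest-point initialization \cite{Gonzalez,Katsavounidis} is known to be exact on well separated data \cite{Hathaway}. The closest precedent for our argument is Ryabko's \cite{Ryabko}. In his Theorem~1, a threshold separates the distances within clusters from those between clusters, and the initialization therefore takes one sequence from each cluster. In his Theorem~2, on a different algorithm, a union bound over pairs controls the failure of such a threshold. We borrow both ideas. The threshold condition is a form of the strict separation property of \cite{Balcan}. Ryabko's algorithms have no center updates, merges or splits.

Separation has also been used to analyze single linkage \cite{Singh}, swap-based k-medoids \cite{Khalifa}, global minimizers of the k-medoids cost \cite{Gasser}, and farthest-point initialization followed by updates of means \cite{Little} or spatial medians \cite{Feng,Zhao}. In particular, the proof in \cite[Sec.~7.6.5]{Feng} already follows a whole run on one good event. It locates the updated centers by a convex hull argument, applies the triangle inequality, and uses induction over the iterations.

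Our contribution is to show that the error bounds of \cite{Wang} need nothing beyond the analysis of the initialization. There are two reasons. First, a medoid is one of the data sequences, so the threshold condition applies to it directly, and the loop stops in its first iteration. No triangle inequality, event on triples, or induction over iterations is required. Second, the split-based algorithm is, on every input, a run of the merge-based initialization, so it needs no error analysis of its own. All three algorithms then have error probability at most
\begin{equation*}
\binom{M}{2}\max\{a_{1},a_{2}\}\,e^{-bn}.
\end{equation*}
Convergence on arbitrary data follows from the usual descent argument for Lloyd-type methods \cite{Lloyd}, as it does in \cite{Wang}.

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:known} and~\ref{sec:unknown} state the results for known and unknown $K$. Appendix~\ref{app:main} contains the complete proofs of the three theorems and uses no outside result. Appendix~\ref{app:lemmas} serves only to compute the constants for the Kolmogorov-Smirnov (KS) distance and the maximum mean discrepancy (MMD).

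\section{System Model and Preliminaries}\label{sec:model}
\subsection{Clustering Problem}
Let $\mathcal{P}_{1},\ldots,\mathcal{P}_{K}$ be sets of distributions, and let $d(p,q)\geq 0$ be a distance between distributions. Put
\begin{equation*}
d_{L}=\max_{k}\sup_{p,q\in\mathcal{P}_{k}}d(p,q),\qquad
d_{H}=\min_{k\neq k'}\inf_{\substack{p\in\mathcal{P}_{k}\\ q\in\mathcal{P}_{k'}}}d(p,q),
\end{equation*}
and write $\Sigma=d_{H}+d_{L}$ and $\Delta=d_{H}-d_{L}$. We observe $\y_{1},\ldots,\y_{M}$, where $\y_{i}$ consists of $n$ i.i.d.\ samples from a distribution $p_{i}\in\bigcup_{k}\mathcal{P}_{k}$. The sequences with $p_{i}\in\mathcal{P}_{k}$ form the $k$-th \emph{class}, and all $K$ classes are nonempty. From now on, a \emph{cluster} is a group of sequences formed by an algorithm.

The distance computed from two sequences is also written $d$. We require only that it be real-valued and symmetric, with $d(\y,\y)\leq 0$. This includes every metric, as well as the unbiased MMD statistic below.

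\begin{assumption}\label{assump}
We have $d_{L}<d_{H}$. For a fixed threshold $d_{th}\in(d_{L},d_{H})$, there are constants $a_{1}$, $a_{2}$ and $b>0$ such that, for $i\neq j$,
\begin{subequations}\label{eq:pairs}
\begin{align}
P\big(d(\y_{i},\y_{j})\leq d_{th}\big)&\leq a_{1}e^{-bn}&&\text{(different classes)},\\
P\big(d(\y_{i},\y_{j})> d_{th}\big)&\leq a_{2}e^{-bn}&&\text{(same class)}.
\end{align}
\end{subequations}
\end{assumption}

Assumption~1 of \cite{Wang} asks for \eqref{eq:pairs} at every $d_{th}\in(d_{L},d_{H})$, with $b$ depending on $d_{th}$. It also asks that $P\big(d(\y_{i},\y_{j})\geq d(\y_{i},\y_{l})\big)\leq a_{3}e^{-bn}$ when $\y_{j}$ is in the class of $\y_{i}$ and $\y_{l}$ is not. We do not use this last hypothesis.

A partition is \emph{correct} if its clusters are the classes. We let $P_{e}$ be the probability that an algorithm holds an incorrect partition after its initialization or after \emph{any} iteration. (The unfinished partitions of the split-based algorithm are judged by Definition~\ref{def:split}.) A bound on $P_{e}$ thus bounds the error probability after $T$ iterations for every $T$, and also that of the final output. \emph{Exponential consistency} means $\liminf_{n}-\frac{1}{n}\log P_{e}>0$.

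The one event used in the proofs is
\begin{equation*}
\begin{aligned}
G=\big\{&\text{for all $i,j$: } d(\y_{i},\y_{j})\leq d_{th}\text{ if and only if}\\
&\text{$\y_{i}$ and $\y_{j}$ are in the same class}\big\}.
\end{aligned}
\end{equation*}
For the two examples that follow, set
\begin{equation*}
\gamma=\min\{d_{th}-d_{L},\,d_{H}-d_{th}\}>0.
\end{equation*}

\subsection{Preliminaries of KS distance}
For real-valued samples, the KS distance is
\begin{equation*}
d(p,q)=\sup_{t\in\mathbb{R}}|F_{p}(t)-F_{q}(t)|,
\end{equation*}
where $F_{p}$ is the distribution function of $p$. A sequence is represented by its empirical distribution function.

\begin{proposition}\label{prop:ks}
For the KS distance, \eqref{eq:pairs} holds with $a_{1}=a_{2}=4$ and $b=\gamma^{2}/2$. Moreover, $P(G^{c})\leq 2Me^{-n\gamma^{2}/2}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Preliminaries of MMD}
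Let $g$ be a positive definite kernel with $0\leq g\leq\mathbb{K}$. Here the sequences are mutually independent and $n\geq 2$. As in \cite{Wang}, the distance between distributions is the squared MMD \cite{Gretton},
\begin{equation*}
d(p,q)=\mathbb{E}\big[g(X,X')+g(Y,Y')-2g(X,Y)\big],
\end{equation*}
with $X,X'\sim p$ and $Y,Y'\sim q$ all independent. The distance between sequences is its unbiased estimate
\begin{equation}\label{eq:mmd}
\begin{aligned}
d(\x,\y)={}&\frac{1}{n(n-1)}\sum_{r\neq s}\big(g(\x[r],\x[s])+g(\y[r],\y[s])\big)\\
&-\frac{2}{n^{2}}\sum_{r,s}g(\x[r],\y[s]).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:mmd}
The statistic \eqref{eq:mmd} has $d(\y,\y)\leq 0$, and \eqref{eq:pairs} holds with $a_{1}=a_{2}=1$ and $b=\gamma^{2}/(16\mathbb{K}^{2})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Additional Notations}
Each algorithm maintains clusters $\CC_{l}$ with centers $\cc_{l}$ taken from the data. Let $S$ be the set of centers, and put $d(\y,S)=\min_{\cc\in S}d(\y,\cc)$. The algorithms share four operations.
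\begin{itemize}
\item \emph{Selection}: add to $S$ a sequence $\y$ that maximizes $d(\y,S)$.
\item \emph{Assignment}: place every sequence in the cluster of a nearest center.
\item \emph{Center update}: replace each $\cc_{l}$ by a minimizer of $\sum_{\y\in\CC_{l}}d(\y,\cc)$ over $\cc\in\CC_{l}$.
\item \emph{Cluster update}: move every sequence to the cluster of a nearest center, unless its own center is already nearest.
\end{itemize}
A loop \emph{converges}, and stops, at the first iteration that leaves the partition unchanged.

We follow the usual convention that the centers are distinct members of the data set and that each is kept in its own cluster. Ties are otherwise broken arbitrarily. If $d\geq 0$, and in particular for a metric, the convention only settles ties at distance zero, so that no cluster is empty. For a statistic that can be negative, such as \eqref{eq:mmd}, it is an added rule; the convergence argument in \cite{Wang} takes distances to be nonnegative. We need the convention only for convergence outside $G$. On $G$ it holds automatically, so the error bounds are valid with or without it.

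\section{Known number of clusters}\label{sec:known}
Algorithms~\ref{alg:init} and~\ref{alg:known} restate the procedure of \cite{Wang} for known $K$. They do not use $d_{th}$, which enters only in the analysis.

\begin{algorithm}[!ht]
\caption{Initialization, $K$ known}\label{alg:init}
\begin{algorithmic}[1]
\State Let $S$ consist of one arbitrary sequence.
\State Repeat selection while $|S|<K$.
\State Perform assignment.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{K-medoids, $K$ known}\label{alg:known}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:init}.
\Repeat
\State Perform a center update, then a cluster update.
\Until{the partition is unchanged}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
On every input, Algorithm~\ref{alg:known} stops after finitely many iterations. Under Assumption~\ref{assump},
\begin{equation}\label{eq:main}
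P_{e}\leq P(G^{c})\leq\binom{M}{2}\max\{a_{1},a_{2}\}\,e^{-bn}.
\end{equation}
\end{theorem}
\begin{proof}[Outline of the proof]
On $G$, selection finds one center per class. Any such centers give the correct partition, whose medoids are again one per class. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The right side of \eqref{eq:main} is at most \eqref{eq:old} for every $T\geq 0$, so Theorem~\ref{thm:known} contains \cite[Theorem~III.1]{Wang}.

\begin{corollary}\label{cor:known}
Let $\Delta_{ks}$ and $\Delta_{mmd}$ be the values of $\Delta$ for the KS distance and for MMD. Whenever the relevant one is positive, Algorithm~\ref{alg:known} satisfies
\begin{equation}\label{eq:examples}
\begin{aligned}
P_{e}^{KS}&\leq 2M\exp\left(-\frac{n\Delta_{ks}^{2}}{8}\right),\\
P_{e}^{MMD}&\leq\binom{M}{2}\exp\left(-\frac{n\Delta_{mmd}^{2}}{64\mathbb{K}^{2}}\right).
\end{aligned}
\end{equation}
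\end{corollary}
\begin{proof}
Take $d_{th}=\Sigma/2$, so that $\gamma=\Delta/2$, and combine \eqref{eq:main} with Propositions~\ref{prop:ks} and~\ref{prop:mmd}.
\end{proof}

The corresponding prefactors in \cite{Wang} are $M^{2}(6T+14)$ and $M^{2}(T+3)$, and the MMD exponent there has $256$ in place of $64$. The change in the exponent comes only from a tighter bounded-difference constant. A comparable tail bound for the unbiased MMD is in \cite{Gretton}.

\section{Unknown number of clusters}\label{sec:unknown}
The next two procedures of \cite{Wang} receive $d_{th}$ in place of $K$.

\subsection{Merge Step}
Algorithm~\ref{alg:init2} selects centers until every sequence is within $d_{th}$ of one.\footnote{The loop test in Algorithm~3 of \cite{Wang} is printed with a minimum over the sequences, which would fail at once because the first center is among them. The accompanying text describes the maximum used here.} Algorithm~\ref{alg:merge} then runs the k-medoids loop with a merge step. A particular rule for the surviving center is given in \cite{Wang}, but any rule will do.

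\begin{algorithm}[!ht]
\caption{Initialization, $K$ unknown}\label{alg:init2}
\begin{algorithmic}[1]
\State Let $S$ consist of one arbitrary sequence.
\State Repeat selection while $\max_{\y}d(\y,S)>d_{th}$.
\State Perform assignment.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{K-medoids with merging}\label{alg:merge}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:init2}.
\Repeat
\State Perform a center update.
\State While two centers are at distance at most $d_{th}$, unite their clusters and keep one of the two centers.
\State Perform a cluster update.
\Until{the partition is unchanged}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:merge}
On every input, Algorithm~\ref{alg:merge} stops after finitely many iterations. Under Assumption~\ref{assump}, it satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}[Outline of the proof]
On $G$, selection stops at $K$ centers and nothing is merged, so the run is a run of Algorithm~\ref{alg:known}. The full proof is in Appendix~\ref{app:main}.
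\end{proof}

This contains \cite[Theorem~IV.1]{Wang}, where the bound is $M^{2}\big((T+1)a_{1}+a_{2}+(T+1)a_{3}\big)e^{-bn}$.

\subsection{Split Step}
Algorithm~\ref{alg:split} starts from one cluster and adds at most one center per iteration. Its early partitions have fewer than $K$ clusters, and we judge them as \cite{Wang} does.

\begin{algorithm}[!ht]
\caption{Clustering by splitting}\label{alg:split}
\begin{algorithmic}[1]
\State Put all sequences in one cluster, and choose its center by a center update.
\Repeat
\State If $\max_{l}\max_{\y\in\CC_{l}}d(\y,\cc_{l})>d_{th}$, make a maximizing $\y$ the center of a new cluster.
\State Perform a cluster update.
\Until{the partition is unchanged}
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:split}
An intermediate partition of Algorithm~\ref{alg:split} with fewer than $K$ clusters is correct if each cluster contains the whole class of its center. The final partition is correct only if its clusters are the classes.
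\end{definition}

\begin{theorem}\label{thm:split}
On every input, Algorithm~\ref{alg:split} stops within $M$ iterations. Under Assumption~\ref{assump}, it satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}[Outline of the proof]
A split is a selection, so Algorithm~\ref{alg:split} is Algorithm~\ref{alg:init2} with a particular first center. The full proof is in Appendix~\ref{app:main}.
\end{proof}

This contains \cite[Theorem~IV.2]{Wang}, where the bound after $T\geq 1$ iterations is $M^{2}T(a_{1}+a_{2}+a_{3})e^{-bn}$.

\begin{corollary}
If $\Delta>0$ and $d_{th}=\Sigma/2$, the bounds \eqref{eq:examples} also hold for Algorithms~\ref{alg:merge} and~\ref{alg:split}.
\end{corollary}
\begin{proof}
Both algorithms satisfy \eqref{eq:main}, so the proof of Corollary~\ref{cor:known} applies.
\end{proof}

\section{Conclusion}
The three algorithms of \cite{Wang} can err only if some pair of sequences falls on the wrong side of the threshold. Their exponential consistency therefore follows from one union bound, with no hypothesis on triples and no dependence on the number of iterations. The error analysis uses only the fact that a medoid belongs to its cluster, so it holds for any center update with that property.

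\appendix
\subsection{Technical Lemmas}\label{app:lemmas}
The two classical inequalities below are used only for Propositions~\ref{prop:ks} and~\ref{prop:mmd}. They play the same role in \cite{Wang}.

\begin{lemma}[Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart}]\label{lem:dkw}
If $\y$ consists of $n$ i.i.d.\ real samples from $p$ and $\epsilon>0$, then the KS distance satisfies $P\big(d(\y,p)\geq\epsilon\big)\leq 2e^{-2n\epsilon^{2}}$.
\end{lemma}

\begin{lemma}[McDiarmid's inequality \cite{McDiarmid}]\label{lem:mcd}
Let $f$ be a function of $N$ independent random variables that changes by at most $c$ when any one of them is changed. For $\epsilon>0$, each of $P(f-\mathbb{E}f\geq\epsilon)$ and $P(f-\mathbb{E}f\leq-\epsilon)$ is at most $\exp\big(-2\epsilon^{2}/(Nc^{2})\big)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:ks}]
By Lemma~\ref{lem:dkw}, each event $\{d(\y_{i},p_{i})\geq\gamma/2\}$ has probability at most $2e^{-n\gamma^{2}/2}$. If neither the $i$-th nor the $j$-th occurs, the triangle inequality gives $|d(\y_{i},\y_{j})-d(p_{i},p_{j})|<\gamma$. Then $d(\y_{i},\y_{j})<d_{L}+\gamma\leq d_{th}$ for a pair in one class, and $d(\y_{i},\y_{j})>d_{H}-\gamma\geq d_{th}$ for any other pair. A union bound over two of these events gives \eqref{eq:pairs}, and one over all $M$ gives the bound on $P(G^{c})$.
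\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mmd}]
With $g_{rs}=g(\y[r],\y[s])$, positive definiteness gives
\begin{equation*}
d(\y,\y)=-\frac{1}{n^{2}(n-1)}\sum_{r\neq s}(g_{rr}+g_{ss}-2g_{rs})\leq 0.
\end{equation*}
For $i\neq j$, the statistic $d(\y_{i},\y_{j})$ is a function of $2n$ independent samples and has mean $d(p_{i},p_{j})$. Changing one sample changes each of the two lines of \eqref{eq:mmd} by at most $2\mathbb{K}/n$. Each event in \eqref{eq:pairs} requires a one-sided deviation of at least $\gamma$ from the mean. Apply Lemma~\ref{lem:mcd} with $N=2n$, $c=4\mathbb{K}/n$ and $\epsilon=\gamma$.
\end{proof}

\subsection{Proof of Main Results}\label{app:main}
Since $d$ is symmetric and $d(\y,\y)\leq 0<d_{th}$, the event $G$ can fail only at one of the $\binom{M}{2}$ pairs $i<j$. The union bound and \eqref{eq:pairs} give the second inequality in \eqref{eq:main}. It remains to show that each algorithm stops, and that it makes no error on $G$.

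On $G$, the following is immediate from the definition of $G$, for every nonempty set $S$ of sequences and every sequence $\y$:
\begin{equation}\label{eq:star}
\parbox{0.82\columnwidth}{\emph{$d(\y,S)\leq d_{th}$ if and only if $S$ meets the class of $\y$. In that case, every member of $S$ nearest to $\y$ lies in the class of $\y$.}}\tag{$*$}
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:known}}
The cost $\sum_{l}\sum_{\y\in\CC_{l}}d(\y,\cc_{l})$ has finitely many possible values. A center update does not raise it, because the old center is a candidate, and each move strictly lowers it. Hence some iteration makes no move, and the loop stops.

Now assume $G$. While $|S|<K$, some class has no center. By \eqref{eq:star}, the members of such classes are exactly the sequences with $d(\y,S)>d_{th}$, so selection takes one of them. Selection therefore ends with one center per class, and by \eqref{eq:star} the assignment is correct. The center update picks one member of each cluster, so there is again one center per class. By \eqref{eq:star} no sequence moves, and the algorithm stops with the correct partition.\hfill$\square$

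\subsubsection{Proof of Theorem~\ref{thm:merge}}
A center has $d(\y,S)\leq 0<d_{th}$, so Algorithm~\ref{alg:init2} stops with at most $M$ centers. Each merge removes a center, so there are finitely many merges. After the last one, the cost argument above applies.

Now assume $G$. By \eqref{eq:star}, the test $\max_{\y}d(\y,S)>d_{th}$ holds exactly when some class has no center, and selection then takes a member of such a class. Thus Algorithm~\ref{alg:init2} stops at $|S|=K$ and is a run of Algorithm~\ref{alg:init}. After the center update the centers lie in different classes, so they are more than $d_{th}$ apart and none are merged. The run is therefore a run of Algorithm~\ref{alg:known}, which makes no error on $G$.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:split}}
At the start of each iteration, every sequence $\y\notin S$ lies in the cluster of a nearest center, so its distance to its own center is $d(\y,S)$. For $\y\in S$, both quantities are at most $0$. The split step is therefore the test and the selection of Algorithm~\ref{alg:init2}. Once the test fails, nothing moves and the loop stops. Hence, on every input, Algorithm~\ref{alg:split} is a run of Algorithm~\ref{alg:init2} in which the assignment is refreshed after each selection. It makes at most $M-1$ splits, and so at most $M$ iterations.

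On $G$, we have just seen that the centers of such a run lie in distinct classes and finally number $K$. By \eqref{eq:star}, each cluster contains the whole class of its center after every assignment. So the intermediate partitions are correct in the sense of Definition~\ref{def:split}, and the final clusters are the classes.\hfill$\square$

\end{document}
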